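\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{An inverse function rule for the expected suprema of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inverse function rule}
\institute{}
\maketitle

\begin{abstract}
The Gaussian average of the preimage of a set under a function class is bounded by the quantities which appear in Maurer's chain rule for images. For strongly monotone maps the bound holds with a universal constant, and no Lipschitz constant enters. Without monotonicity the best constant in dimension $n$ has order $n^{1/4}$ for affine maps, attained already by orthogonal matrices, and order $n^{1/2}$ for bi-Lipschitz maps on convex domains. The rule applies to hypotheses which are defined by equations, such as fixed point models.
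\end{abstract}

\section{Introduction}

The estimation error of a learning algorithm can be controlled by the Gaussian average
\[
G(Y)=\E\sup_{y\in Y}\ip{\gamma}{y}
\]
of the set $Y\subseteq\R^n$ of values which its hypotheses take on the sample \cite{BM}. Here $\gamma$ is a standard Gaussian vector. The method is practical because there are rules which reduce complicated sets to simple ones. For example $G(Y+Y')=G(Y)+G(Y')$, and an $L$-Lipschitz map increases $G$ by a factor of at most $L$.

Maurer \cite{Maurer} extended the second rule from one map to a class $\F$ of maps. Write $D(Y)$ for the Euclidean diameter of $Y$, $L(\F,Y)$ for the largest Lipschitz constant on $Y$ of a member of $\F$, and
\[
R(\F,Y)=\sup_{y,y'\in Y,\;y\neq y'}\frac{G(\{f(y)-f(y'):f\in\F\})}{\|y-y'\|}.
\]

\begin{theorem}[chain rule \cite{Maurer}]\label{chain}
There are universal constants $C_1,C_2$ such that, for finite $Y\subset\R^n$, $y_0\in Y$ and a finite class $\F$ of maps $Y\to\R^m$, the set $\F(Y)=\{f(y):f\in\F,y\in Y\}$ satisfies
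\[
G(\F(Y))\le C_1L(\F,Y)G(Y)+C_2D(Y)R(\F,Y)+G(\F(y_0)).
\]
\end{theorem}

There is a variant which avoids $R$ at the price of a logarithm \cite{TJJ}, and one for Bernoulli processes \cite{CR}. The linear case has recently been used to prove the Hanson--Wright inequality in Banach spaces \cite{BMM}.

All these results concern images. Many hypotheses, however, are given as solutions of equations. The output of an equilibrium network is a fixed point, and that of an optimization layer is the zero of a gradient. One then has estimates for the class $\F$ which defines the equations $f(z)=w$, and one needs the Gaussian average of their solutions. In calculus the chain rule is accompanied by a rule for inverse functions. Is there such a rule for Gaussian averages? We know of no earlier treatment of this question.

\begin{definition}
Let $K\subseteq\R^n$ be convex and $\mu>0$. A map $f:K\to\R^n$ is called $\mu$-expanding, respectively $\mu$-monotone, if for all $y,y'\in K$
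\[
\|f(y)-f(y')\|\ge\mu\|y-y'\|,\quad\text{respectively}\quad\ip{f(y)-f(y')}{y-y'}\ge\mu\|y-y'\|^2 .
\]
For a class $\F$ of such maps and $W\subset\R^n$ we put
\[
\F^{-1}(W)=\{z\in K: f(z)\in W\text{ for some }f\in\F\}.
\]
\end{definition}

Every $\mu$-monotone map is $\mu$-expanding. Let $\F$ be a finite class of $\mu$-expanding maps, $W$ a finite set, $Z=\F^{-1}(W)$ and $z_0\in Z$. The counterpart of the chain rule is the inequality
\begin{equation}\label{rule}
G(Z)\le\frac{\kappa}{\mu}\Big(G(W)+D(Z)R(\F,K)+G(\F(z_0))\Big).
\end{equation}
Its right hand side involves only forward evaluations of $\F$ and the diameter of $Z$. For a single map it holds with $\kappa=1$, since the inverse is $1/\mu$-Lipschitz. Our first result is the following inverse function rule.

\begin{theorem}\label{mono}
There is a universal constant $\kappa$ such that (\ref{rule}) holds whenever the members of $\F$ are $\mu$-monotone.
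\end{theorem}

One might expect expansion to be enough, as it is for a single map. This is false, and we can determine the extent of the failure. Below, $c$ and $C$ are positive universal constants which may change from line to line.

\begin{theorem}\label{dim}
Let $n\ge2$.

(i) The least $\kappa$ for which (\ref{rule}) holds for all classes of $\mu$-expanding affine maps lies between $cn^{1/4}$ and $Cn^{1/4}$. The upper bound extends to differentiable $\mu$-expanding maps on an open $K$, provided that $\|f'(y)-f'(z_0)\|\le\mu/(2C_1)$ for all $f\in\F$ and all $y$ in the convex hull of $Z$.

(ii) The least $\kappa$ for which (\ref{rule}) holds for all classes of $\mu$-expanding maps lies between $c\sqrt n$ and $\sqrt{2\pi n}$. The lower bound holds even if $K$ is required to have interior points and $L(\F,K)\le C\mu$.
\end{theorem}

The exponent $1/4$ already occurs for orthogonal matrices. For a set $\A$ of matrices we have $R(\A):=R(\A,\R^n)=\sup_{\|y\|=1}G(\A y)$, and we write $\A^{-1}$ for the set of inverses.

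\begin{theorem}\label{orth}
Every finite set $\A$ of orthogonal $n\times n$ matrices satisfies
\[
R(\A^{-1})^2\le C\sqrt n\,R(\A).
\]
Conversely, if $560\le r\le\sqrt n$, there is such a set with $R(\A)\le r$ and $R(\A^{-1})^2\ge c\sqrt n\,r$.
\end{theorem}

Several comments are in order.

1. The chain rule by itself says little about solutions. If $Z$ is the set of fixed points of a class $\mathcal H$, then $Z\subseteq\mathcal H(Z)$, and Theorem \ref{chain} bounds $G(Z)$ only when $L(\mathcal H,Z)<1/C_1$. Theorem \ref{mono} covers all strict contractions. More generally its constant does not depend on the condition number $L(\F,K)/\mu$.

2. None of the three terms in (\ref{rule}) can be omitted from Theorem \ref{mono}. For the first and the last, consider the identity map and classes of its translates. For the middle term fix a unit vector $e$, and let $u$ range over a $1/2$-net of the unit sphere of $e^\perp$. The matrices $I+ue^\top-eu^\top$ are $1$-monotone and send $e-u$ to $2e$. With $W=\{0,2e\}$ and $z_0=0$ the other two terms are bounded, while $G(Z)\ge c\sqrt n$.

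3. In contrast to the chain rule, Theorem \ref{mono} needs a convex domain. On the set of basis vectors $\{e_1,\dots,e_n\}$ put $f_i(e_i)=0$ and $f_i(e_j)=2e_j$ for $j\ne i$. These maps are $1$-monotone. With $W=\{0\}$ all three terms are bounded, but $G(Z)\ge c\sqrt{\ln n}$.

4. Generalization bounds for implicit models have been obtained for a specific architecture by a PAC-Bayesian argument \cite{PWK}, and for parametrized contractions by covering the parameter space \cite{FB}. Theorem \ref{mono} needs no parametrization and loses no logarithm.

5. It is known that solving an orthogonal system $Az=b$ from products $Ay$ alone can require of the order of $n$ products \cite{DEM}. Theorem \ref{orth} measures a different gap between a family and its inverses, in which each orbit is charged its Gaussian average.

6. In the example for Theorem \ref{dim} (ii) the domain is a slab. For nonlinear classes with $K=\R^n$ our results only place the best $\kappa$ between $cn^{1/4}$ and $\sqrt{2\pi n}$.

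Theorem \ref{mono} is proved in Section \ref{secmono} and applied in Section \ref{secapp}. Theorems \ref{dim} and \ref{orth} use different methods and are proved in the final section.

\section{Proving the inverse function rule}\label{secmono}

We use the following standard facts (see \cite{BLM}, and \cite{Maurer} for the last).
\begin{itemize}
\item The Sudakov--Fernique inequality: of two centered Gaussian processes, the one with larger increments in $L_2$ has the larger expected supremum.
\item Sudakov minoration: $N$ points at mutual distance at least $\epsilon$ have Gaussian average at least $c\epsilon\sqrt{\ln N}$.
\item Concentration: an $L$-Lipschitz function of $\gamma$ has variance at most $L^2$, and falls below its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. For $N$ such functions $\E\max_kF_k\le\max_k\E F_k+L\sqrt{2\ln N}$.
\item $D(Y)\le\sqrt{2\pi}\,G(Y)$.
\end{itemize}
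A random vector $\xi$ is called \emph{subgaussian} if $\E e^{\ip{\theta}{\xi}}\le e^{\|\theta\|^2/2}$ for all $\theta$. We need two forms of Talagrand's majorizing measure theorem \cite[Chapter 2]{Tal}.

\begin{theorem}\label{mm}
Let $T\subset\R^n$ be finite and nonempty.

(i) There are nonempty $T_m\subseteq T$ with $|T_m|\le2^{2^m}$, such that for all $t\in T$ we have $\sum_{m\ge0}2^{m/2}\,\mathrm{dist}(t,T_m)\le CG(T)$.

(ii) If $\xi$ is subgaussian, then $\E\max_{t\in T}\ip{\xi}{t}\le CG(T)$.
\end{theorem}

The letters $H$, $I$ and $KL$ denote entropy, mutual information and relative entropy. On a finite probability space we have the variational formula
\begin{equation}\label{gibbs}
\ln\E_p e^{F}=\max_{q\ll p}\big(\E_qF-KL(q\|p)\big).
\end{equation}

The first lemma restates Theorem \ref{mm} (i) in terms of quantization. For the relation between majorizing measures and codes see \cite{CRcodes}.

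\begin{lemma}\label{quant}
Let $T\subset\R^n$ be finite, $\sigma_0>0$ and $\sigma_j=2^j\sigma_0$. There are maps $q_j:T\to T$ such that every random vector $X$ with values in $T$ satisfies
\[
\sum_{j\ge0}\Big(\sigma_j\E\|X-q_j(X)\|^2+\frac{H(q_j(X))}{\sigma_j}\Big)\le C\Big(G(T)+\frac1{\sigma_0}\Big).
\]
\end{lemma}

\begin{proof}
Fix $t\in T$ and put $d_m=\mathrm{dist}(t,T_m)$. Let $m_j=m_j(t)$ be the least $m$ with $\sigma_jd_m\le2^{m/2}$, and let $q_j(t)$ be a nearest point to $t$ in $T_{m_j}$. If $m_j=m\ge1$, then $1/\sigma_j<2^{-(m-1)/2}d_{m-1}$. Summing geometric series we get
\[
\sum_{j:\,m_j=m}\sigma_jd_m^2\le2\cdot2^{m/2}d_m,\qquad
\sum_{j:\,m_j=m}\frac{2^m}{\sigma_j}\le
\begin{cases}4\cdot2^{(m-1)/2}d_{m-1}&\text{if }m\ge1,\\ 2/\sigma_0&\text{if }m=0.\end{cases}
\]
Let $\nu$ be the mixture of the uniform distributions on the $T_m$ with weights $2^{-m-1}$. Then
\[
H(q_j(X))\le\E\ln\frac1{\nu(q_j(X))}\le2\,\E\,2^{m_j(X)}.
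\]
Now sum over $m$, use Theorem \ref{mm} (i) and take expectations. $\blacksquare$
\end{proof}

The second lemma splits an arbitrary distribution into subgaussian pieces at a controlled cost in information. Decompositions in this spirit are due to Austin \cite{Austin} and Eldan \cite{Eldan}. The one we use is the optimal channel of rate distortion theory.

\begin{lemma}\label{split}
Let $\omega$ be a random variable with finitely many values, $X=X(\omega)\in\R^n$ and $s>0$. There is a random variable $U$ with finitely many values, jointly distributed with $\omega$, such that
\[
I(\omega;U)\le\frac{s^2}2\,\E\|X-\E X\|^2
\]
and $s(X-\E[X|U])$ is subgaussian conditionally on each value of $U$.
\end{lemma}

\begin{proof}
For a distribution $p$ of $\omega$ put $m(p)=\E_pX$ and
\[
\varphi(p)=\frac{s^2}2\E_p\|X-m(p)\|^2-H(p).
\]
For any finite mixture $p=\sum_k\alpha_kp_k$ with positive weights,
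\begin{equation}\label{mix}
\sum_k\alpha_k\varphi(p_k)-\varphi(p)=\sum_k\alpha_k\Big(KL(p_k\|p)-\frac{s^2}2\|m(p_k)-m(p)\|^2\Big).
\end{equation}
The convex hull of the graph of $\varphi$ is compact. Hence the law of $\omega$ has a representation as a finite mixture which minimizes $\sum_k\alpha_k\varphi(p_k)$. Let $U$ be the index of the component. For this mixture (\ref{mix}) is nonpositive, so $I(\omega;U)\le\frac{s^2}2\E\|\E[X|U]-\E X\|^2$. This gives the first claim.

Now let $p$ be one of the components and $q\ll p$. For small $\epsilon>0$ we can write $p=\epsilon q+(1-\epsilon)q_\epsilon$ with a distribution $q_\epsilon=p+O(\epsilon)$. By minimality (\ref{mix}) is nonnegative for this mixture, and the term belonging to $q_\epsilon$ is $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\frac{s^2}2\|m(q)-m(p)\|^2\le KL(q\|p)$. By (\ref{gibbs}),
\[
\ln\E_pe^{s\ip{\theta}{X-m(p)}}\le\sup_{x\in\R^n}\Big(s\ip{\theta}{x}-\frac{s^2}2\|x\|^2\Big)=\frac{\|\theta\|^2}2.\qquad\blacksquare
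\]
\end{proof}

\medskip\noindent\textbf{Normalization.}
The following reduction serves for all our upper bounds. Replace $\F$ by the class of maps $(f-w)/\mu$ with $f\in\F$ and $w\in W\cap f(K)$. This divides $R(\F,K)$ by at least $\mu$, and the new class has Gaussian average at most $(G(\F(z_0))+G(W))/\mu$ at $z_0$. We may therefore assume that $\mu=1$, that each $f\in\F$ has a unique zero $z_f$, and that $Z=\{z_f:f\in\F\}$. With
\[
g=G(\F(z_0)),\qquad D=D(Z),\qquad R=R(\F,K),
\]
we have to show that $G(Z)\le\kappa(g+DR)$. Since $0\in\F(z_0)$, expansion gives
\begin{equation}\label{diam}
\|z_f-z_0\|\le D(\F(z_0))\le\sqrt{2\pi}\,g,\qquad\text{and so}\qquad D\le6g .
\end{equation}

The plan is to draw a random member of $\F$ and to disclose it gradually. At each stage we evaluate it at the conditional mean of its zero. Monotonicity bounds the remaining variance of the zero by its correlation with this value. The older parts of the value are already known to good accuracy, and Lemma \ref{split} lets us bound the newest part by $R$.

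\begin{proof}[of Theorem \ref{mono}]
Assume $D>0$. Let $\hat f\in\F$ maximize $\ip{\gamma}{z_f}$, with ties broken in a fixed order. Put $X=z_{\hat f}$ and $\xi=\E[\gamma|\hat f]$. By Jensen's inequality $\xi$ is subgaussian, and
\[
G(Z)=\E\ip{\xi}{X-z_0}.
\]
Both $X$ and $\xi$ are functions of $\hat f$. Let $s_j=2^j(1+R)/D$ for $j\ge0$.

\smallskip\emph{Step 1. A filtration.}
Enlarging the probability space as needed, we construct finite $\sigma$-fields $\Sigma_0\subseteq\Sigma_1\subseteq\dots$, where $\Sigma_0$ is trivial. We put $u_0=z_0$, $\Delta_0=\hat f(z_0)$, $S_0=\F(z_0)$, and for $j\ge1$
\[
u_j=\E[X|\Sigma_j],\qquad\Delta_j=\hat f(u_j)-\hat f(u_{j-1}),\qquad S_j=\{f(u_j)-f(u_{j-1}):f\in\F\}.
\]
Here $u_j\in K$ by convexity. The set $S_j$ contains $\Delta_j$ and is constant on the atoms of $\Sigma_j$. Let $v_j=\E\|X-u_j\|^2$ and $g_j=\E G(S_j)$, so that $g_0=g$. Since $u_j-u_{j-1}=\E[X-u_{j-1}|\Sigma_j]$, we have for $j\ge1$
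\begin{equation}\label{gj}
\E\|u_j-u_{j-1}\|^2\le v_{j-1}\qquad\text{and}\qquad g_j\le R\sqrt{v_{j-1}} .
\end{equation}

As soon as $\Sigma_i$ is defined, apply Lemma \ref{quant} on each of its atoms to the set $S_i$, with $\sigma_0=(i+1)s_{i+1}$. For $j>i$ put
\[
\Delta_{ij}=q_{j-i-1}(\Delta_i),\qquad e_{ij}=\E\|\Delta_i-\Delta_{ij}\|^2,\qquad h_{ij}=H(\Delta_{ij}|\Sigma_i).
\]
Averaging over the atoms and multiplying by $i+1$ gives
\begin{equation}\label{code}
\sum_{j>i}\Big((i+1)^2s_je_{ij}+\frac{h_{ij}}{s_j}\Big)\le C\Big((i+1)g_i+\frac1{s_{i+1}}\Big).
\end{equation}

To obtain $\Sigma_j$ from $\Sigma_{j-1}$, first adjoin $\Delta_{0j},\dots,\Delta_{j-1,j}$. On each of the resulting atoms apply Lemma \ref{split} to the conditional law of $\hat f$, with $s=s_j$, and adjoin the variable $U$ which it provides. Then $s_j(X-u_j)$ is subgaussian conditionally on $\Sigma_j$. In particular $v_j\le n/s_j^2$ for $j\ge1$, which guarantees the convergence of the series below. By the chain rule for mutual information, $I_j=I(\hat f;\Sigma_j)$ satisfies $I_0=0$ and
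\begin{equation}\label{info}
I_j-I_{j-1}\le\sum_{i<j}h_{ij}+\frac{s_j^2}2v_{j-1}.
\end{equation}
We define
\[
\Phi=\sum_{j\ge0}s_jv_j\qquad\text{and}\qquad B=\frac1{s_0}+\sum_{i\ge0}(i+1)g_i .
\]
The sum over $i$ of the right hand side of (\ref{code}) is at most $CB$.

\smallskip\emph{Step 2. The variances.}
Since $f(z_f)=0$, monotonicity gives
\begin{equation}\label{minty}
\|u-z_f\|^2\le\ip{f(u)}{u-z_f}\qquad\text{for all }u\in K,\ f\in\F .
\end{equation}
Use this with $f=\hat f$ and $u=u_j$, where $j\ge1$, and note that $\hat f(u_j)=\sum_{i\le j}\Delta_i$. The $\Delta_{ij}$ are $\Sigma_j$-measurable and thus orthogonal to $u_j-X$. Therefore
\begin{align*}
v_j&\le\sum_{i<j}\E\ip{\Delta_i-\Delta_{ij}}{u_j-X}+\E\max_{t\in S_j}\ip{t}{u_j-X}\\
&\le\sqrt{v_j}\sum_{i<j}\sqrt{e_{ij}}+\frac{Cg_j}{s_j}
\;\le\;\frac{v_j}2+\sum_{i<j}(i+1)^2e_{ij}+\frac{Cg_j}{s_j}.
\end{align*}
The second inequality uses Theorem \ref{mm} (ii) on each atom of $\Sigma_j$. The third uses Cauchy--Schwarz and $\sum_i(i+1)^{-2}\le2$. Multiply by $s_j$ and sum over $j$. With (\ref{code}) and $v_0\le D^2$ we obtain
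\[
\Phi\le s_0D^2+CB .
\]
On the other hand (\ref{gj}), Cauchy--Schwarz and $\sum_{j\ge0}(j+2)^22^{-j}=22$ give
\[
B\le\frac1{s_0}+g+R\sum_{j\ge0}(j+2)\sqrt{v_j}\le\frac1{s_0}+g+5R\sqrt{\Phi/s_0}.
\]
Since $\Phi$ is finite, the last two inequalities imply
\begin{equation}\label{PhiB}
\Phi+B\le C\Big(s_0D^2+g+\frac{1+R^2}{s_0}\Big)\le C(g+D+DR).
\end{equation}

\smallskip\emph{Step 3. Chaining.}
We chain with mutual information as in \cite{AAV}, and along conditional means as in \cite{KC}. Let $p$ be the law of $\hat f$ and $q\ll p$. Formula (\ref{gibbs}) with $F=\ip{\E_q\xi}{\xi}$ gives $\|\E_q\xi\|^2\le2KL(q\|p)$. Hence $\E\|\E[\xi|\Sigma_j]\|^2\le2I_j$, and by (\ref{gj})
\[
\E\ip{\xi}{u_j-u_{j-1}}\le\sqrt{2I_jv_{j-1}}\le\frac{I_j}{s_j}+s_{j-1}v_{j-1}.
\]
As $u_j\to X$ in $L_2$, we can sum over $j$. Using (\ref{info}) and (\ref{code}),
\[
G(Z)\le\Phi+\sum_{j\ge1}\frac{I_j}{s_j}=\Phi+2\sum_{j\ge1}\frac{I_j-I_{j-1}}{s_j}\le3\Phi+CB .
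\]
By (\ref{PhiB}) and (\ref{diam}) this is at most $C(g+DR)$. $\blacksquare$
\end{proof}

\section{Applications}\label{secapp}

We specialize Theorem \ref{mono} to fixed points and minimizers, work out an example with a kernel, and derive a new property of $R$ for families of matrices.

\subsection{Fixed points and minimizers}

Let $\mathcal H$ be a finite class of maps $K\to\R^n$ with $L(\mathcal H,K)\le\theta<1$. Let $Z$ be the set of their fixed points and $z_0\in Z$. The maps $y\mapsto y-h(y)$ are $(1-\theta)$-monotone, and $G$ is invariant under translation and reflection. Thus
\[
G(Z)\le\frac{C}{1-\theta}\big(D(Z)R(\mathcal H,K)+G(\mathcal H(z_0))\big).
\]
The maps $h(y)=\theta y+w$ show that the dependence on $\theta$ is optimal.

Next let $K$ be closed, and let $\F$ consist of the gradients of finitely many differentiable $\mu$-strongly convex functions. The set $Z$ of their minimizers over $K$ satisfies
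\[
G(Z)\le\frac C\mu\big(D(Z)R(\F,K)+G(\F(z_0))\big),
\]
even though the gradients need not vanish there. To see this take $\mu=1$. The proof of Theorem \ref{mono} used the equation $f(z_f)=0$ only through (\ref{diam}) and (\ref{minty}). A minimizer satisfies $\ip{f(z_f)}{u-z_f}\ge0$ for all $u\in K$, which again gives (\ref{minty}). If $z_0=z_{f_0}$, the same condition for $f_0$ then yields
\[
\|z_0-z_f\|^2\le\ip{f(z_0)-f_0(z_0)}{z_0-z_f},
\]
and (\ref{diam}) follows.

\subsection{A kernel machine with feedback}

In \cite{Maurer} one kernel layer is fed into another. Here we feed a layer into itself. Let $\psi:\R^d\times\R^m\to\mathbb H$ be the feature map of a Gaussian kernel of width $\beta$. It takes values in the unit sphere of the Hilbert space $\mathbb H$ and is $1/\beta$-Lipschitz. Consider the operators $V:\mathbb H\to\R^m$ with Hilbert--Schmidt norm at most $b$ for which $z\mapsto z-V\psi(x,z)$ is $\mu$-monotone for every $x$. A sufficient condition for monotonicity is $\|V\|\le(1-\mu)\beta$. The output $z_V(x)$ is the unique solution of
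\[
z=V\psi(x,z).
\]

Given a sample $x_1,\dots,x_N$, the vector $(z_V(x_i))_i\in\R^{Nm}$ is the zero of the $\mu$-monotone map $f_V(y)=(y_i-V\psi(x_i,y_i))_i$. For $\delta_1,\dots,\delta_N\in\mathbb H$ and independent standard Gaussian $\gamma_i\in\R^m$ we have
\[
\E\sup_V\sum_i\ip{\gamma_i}{V\delta_i}\le b\,\E\Big\|\sum_i\gamma_i\otimes\delta_i\Big\|_{HS}\le b\Big(m\sum_i\|\delta_i\|^2\Big)^{1/2}.
\]
So $G(\F(z_0))\le b\sqrt{mN}$ and $R(\F,\R^{Nm})\le b\sqrt m/\beta$, while $D(Z)\le2b\sqrt N$. Theorem \ref{mono}, applied to finite subclasses, gives
\[
\frac{G(Z)}N\le\frac{Cb}{\mu}\Big(1+\frac{2b}\beta\Big)\sqrt{\frac mN}.
\]
By \cite{BM} this controls the estimation error for any bounded Lipschitz loss. The dependence on $m$ and $N$ is the same as in the bound for two layers without feedback. The parameter space is infinite dimensional, so bounds which count parameters do not apply.

\subsection{Functions of matrices}

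Let $\A$ be a finite set of $\mu$-monotone matrices. Apply Theorem \ref{mono} with $W=\{w\}$ and $\|w\|=1$. Then $\|z_0\|\le1/\mu$ and $D(Z)\le2/\mu$, so
\begin{equation}\label{Rinv}
R(\A^{-1})\le C\mu^{-2}R(\A).
\end{equation}
This is the analogue of the formula $(1/a)'=-a'/a^2$. If we only know that $\|A^{-1}\|\le1/\mu$, Theorem \ref{dim} gives (\ref{Rinv}) with an extra factor $n^{1/4}$, and by Theorem \ref{orth} this factor is needed.

It is remarked in \cite{Maurer} that $R$ seems to lack a contraction property. Inequality (\ref{Rinv}) provides one for the functional calculus.

\begin{corollary}
Let $\A$ be a finite set of symmetric matrices with spectra in $[\mu,\infty)$, where $\mu>0$. If $\phi$ is operator monotone on $(0,\infty)$, such as $\ln x$ or $\sqrt x$, then
\[
R(\{\phi(A):A\in\A\})\le C\phi'(\mu)R(\A).
\]
\end{corollary}

\begin{proof}
By L\"owner's theorem \cite[Chapter V]{Bhatia} there are $a\in\R$, $b\ge0$ and a positive measure $\nu$ on $[0,\infty)$ with
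\[
\phi(x)=a+bx+\int\Big(\frac t{1+t^2}-\frac1{x+t}\Big)d\nu(t).
\]
The matrices $A+tI$ are $(\mu+t)$-monotone. Move the maximum over $\A$ inside the integral and use (\ref{Rinv}). This gives the bound $\big(b+C\int(\mu+t)^{-2}d\nu(t)\big)R(\A)$, which is at most $C\phi'(\mu)R(\A)$. $\blacksquare$
\end{proof}

\section{Proof of Theorems \ref{dim} and \ref{orth}}

\subsection{Upper bounds}

We need two lemmas on a finite set $\A$ of $n\times n$ matrices which satisfies
\begin{equation}\label{hyp}
R(\A)=R\qquad\text{and}\qquad\|A-A'\|\le\lambda\quad\text{for all }A,A'\in\A,
\end{equation}
where $\lambda>0$. Put $\rho=(\lambda R\sqrt n)^{1/2}$. Since $R\le\lambda\sqrt n$, we have $R\le\rho$. The first lemma is a form of Talagrand's minoration for Gaussian chaos \cite{TalChaos}.

\begin{lemma}\label{cover}
For some $t\le C(1+\rho/\lambda)$ the set $\A$ is covered by at most $e^{t^2/32}$ Hilbert--Schmidt balls of radius $\lambda t$ with centers in $\A$.
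\end{lemma}

\begin{proof}
Let $t\ge5$, and suppose that $\A$ contains $N=\lceil e^{t^2/32}\rceil$ matrices at mutual Hilbert--Schmidt distance greater than $\lambda t$. If $M$ is the difference of two of them, then $\|M\gamma\|$ is $\lambda$-Lipschitz in $\gamma$. By the variance bound its mean is at least $\lambda\sqrt{t^2-1}\ge3\lambda t/4$. Hence $\Pr\{\|M\gamma\|\le\lambda t/4\}\le e^{-t^2/8}$.

There are at most $2e^{t^2/16}$ pairs. So with probability at least $1/2$ the $N$ images of $\gamma$ are $\lambda t/4$-separated. Sudakov minoration gives
\[
R\sqrt n\ge\E\,G(\A\gamma)\ge c\lambda t^2,
\]
that is, $t\le C\rho/\lambda$. For any larger $t\ge5$, a maximal $\lambda t$-separated subset therefore has fewer than $N$ elements and supplies the centers. $\blacksquare$
\end{proof}

The second lemma and its proof are due to Bednorz, Martynek and Meller \cite[Theorem 1.1]{BMM}. We include the short argument in the form we need.

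\begin{lemma}\label{ellipsoids}
Let $\bar A\in\A$ and $\mathcal M=\{A-\bar A:A\in\A,\ \|A-\bar A\|_{HS}\le r\}$. Then
\[
\E\max_{M\in\mathcal M}\|M^\top\gamma\|\le C(r+\rho).
\]
\end{lemma}

\begin{proof}
Let $Q^2=\E\max_M\|M^\top\gamma\|^2$ and $Y_\gamma=\{M^\top\gamma:M\in\mathcal M\}$, and let $\gamma'$ be an independent copy of $\gamma$. By Jensen's inequality and a rotation of the pair $(\gamma,\gamma')$,
\begin{align*}
Q^2-r^2&\le\E\max_M\big(\|M^\top\gamma\|^2-\|M^\top\gamma'\|^2\big)\\
&=2\,\E\max_M\ip{\gamma'}{MM^\top\gamma}\le2\,\E\,G(\mathcal M(Y_\gamma)).
\end{align*}
We have $0\in Y_\gamma$, $\E D(Y_\gamma)\le2Q$ and $\E G(Y_\gamma)=\E G(\mathcal M\gamma')\le R\sqrt n$. Theorem \ref{chain} with $y_0=0$ gives $Q^2\le r^2+2C_1\rho^2+4C_2RQ$, and the claim follows. $\blacksquare$
\end{proof}

We now use the normalization of Section \ref{secmono}. By (\ref{diam}) the set $Z$ lies in a ball of radius $\sqrt{2\pi}\,g$, so $G(Z)\le\sqrt{2\pi n}\,g$. This is the upper bound in Theorem \ref{dim} (ii).

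\medskip\noindent\emph{Affine maps.}
Translate so that $z_0=0$, and let $E$ be the span of $K$. Write $f(y)=A_fy+f(0)$, where $A_f$ vanishes on $E^\perp$. As $K$ is convex, every vector in $E$ is a multiple of a difference of points of $K$. So each $A_f$ is $1$-expanding on $E$, and $\A=\{A_f:f\in\F\}$ has $R(\A)=R$. Thus (\ref{hyp}) holds with
\[
\lambda=\max\Big\{1,\max_{A,A'\in\A}\|A-A'\|\Big\}\le1+\sqrt{2\pi}\,R,
\]
where the inequality comes from $D(\A y)\le\sqrt{2\pi}\,G(\A y)$.

Take one of the balls in Lemma \ref{cover}, with center $\bar A$, and let $Z'$ consist of the $z_f$ for which $A_f$ lies in this ball. We have $\|z_f\|\le D$ and
\[
\bar Az_f=-f(0)-(A_f-\bar A)z_f .
\]
The Sudakov--Fernique inequality and Lemma \ref{ellipsoids} give
\[
G(Z')\le G(\bar AZ')\le g+CD(\lambda t+\rho).
\]
The function $\max_{z\in Z'}\ip{\gamma}{z}$ is $D$-Lipschitz in $\gamma$. Passing to the union of at most $e^{t^2/32}$ sets $Z'$ therefore adds at most $Dt/4$. Since $t\le\lambda t\le C(\lambda+\rho)$, we arrive at
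\begin{equation}\label{affine}
G(Z)\le g+CD\big(\lambda+n^{1/4}\sqrt{\lambda R}\big)\le g+Cn^{1/4}D(1+R).
\end{equation}
Together with $D\le6g$ this proves (\ref{rule}) with $\kappa=Cn^{1/4}$.

\medskip\noindent\emph{Differentiable maps.}
The affine maps $\tilde f(y)=f'(z_0)(y-z_f)$ have the same zeros as the maps $f$. Taking limits of difference quotients shows that they are $1$-expanding and that their class $\tilde\F$ has $R(\tilde\F,K)\le R$. Let $\mathcal H$ be the class of remainders
\[
h_f(y)=f(y)-f(z_0)-f'(z_0)(y-z_0).
\]
Then $L(\mathcal H,Z)\le1/(2C_1)$, $R(\mathcal H,Z)\le2R$ and $\mathcal H(z_0)=\{0\}$. Since $\tilde f(z_0)=f(z_0)+h_f(z_f)$, Theorem \ref{chain} gives
\[
G(\tilde\F(z_0))\le g+\tfrac12G(Z)+2C_2DR .
\]
Insert this in (\ref{affine}) for $\tilde\F$, move $G(Z)/2$ to the left and use $D\le6g$. This completes the upper bounds in Theorem \ref{dim}.

\medskip\noindent\emph{Orthogonal matrices.}
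For a unit vector $w$ apply the first inequality in (\ref{affine}) to the maps $y\mapsto Ay-w$, $A\in\A$. Here $\lambda\le2$, $g\le R$ and $D\le\min\{2,6R\}$. So $G(\A^{-1}w)\le C(R+n^{1/4}\sqrt R)$. As $R\le\sqrt n$, the first assertion of Theorem \ref{orth} follows. $\blacksquare$

\subsection{The lower bound for orthogonal matrices}

The cyclic shift is a classical example of a matrix which is hard to invert by forward products \cite{NRT}. We take one cyclic shift along each branch of a binary tree, and compress the tree into $\R^n$. The compression needs to control only small subtrees, as in model-based compressed sensing \cite{BCDH}.

Let $560\le r\le\sqrt n$ and $h=\lfloor r\sqrt n/240\rfloor$, so that $1\le h\le n/240$. Let $V$ be the vertex set of the complete binary tree of depth $h$, with root $o$. For a leaf $w$ let $[w]$ be the branch from $o$ to $w$, which has $h+1$ vertices. By a \emph{subtree} we mean a nonempty set of vertices which is closed under passing to parents.

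\smallskip\emph{Step 1. The embedding.}
Choose unit vectors $u_v\in\R^n$, $v\in V$, one at a time and parents before children. Given the earlier choices, $u_v$ is uniform on the unit sphere of the orthogonal complement of the vectors of its ancestors. This complement has dimension at least $n/2$, so the conditional expectation of $e^{\ip{\theta}{u_v}}$ is at most $e^{\|\theta\|^2/n}$. Let $U:\R^V\to\R^n$ be the matrix with columns $u_v$. For unit vectors $a\in\R^V$ and $y\in\R^n$, successive conditioning and Chernoff's bound give
\begin{equation}\label{tail}
\Pr\{\ip{y}{Ua}>\tau\}\le e^{-n\tau^2/4}\qquad(\tau>0).
\end{equation}

The number of subtrees with $m$ vertices is at most the $m$-th Catalan number. So there are at most $4^n$ subtrees $S$ with $|S|\le n$. The norm of $U$ on $\R^S$ is at most twice the maximum of $\ip{y}{Ua}$ over $1/4$-nets of the two unit spheres, and these nets can be taken to have at most $9^n$ points each. Use (\ref{tail}) with $\tau=5$ for all such $S$, $y$ and $a$. Similarly, for distinct leaves $\Pr\{\ip{u_w}{u_{w'}}>1/2\}\le e^{-n/16}$. Since
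\[
324^ne^{-25n/4}+4^he^{-n/16}<1,
\]
we can fix the vectors so that

\smallskip
(a) the vectors on each branch are orthonormal;

(b) $U$ has norm at most $10$ on $\R^S$ for every subtree $S$ with $|S|\le n$;

(c) $\|u_w-u_{w'}\|\ge1$ for distinct leaves $w,w'$.

\smallskip\emph{Step 2. The matrices.}
Let $\pi_w$ be the permutation of $V$ which sends $w$ to $o$, sends every other vertex of $[w]$ to its child in $[w]$, and fixes the rest. Let $P_w$ be its matrix, and put
\[
A_w=I+U(P_w-I)U^\top=I+\sum_{v\in[w]}(u_{\pi_w(v)}-u_v)u_v^\top .
\]
By (a), $A_w$ permutes an orthonormal system and fixes its complement, so it is orthogonal. Moreover $A_w^{-1}u_o=u_w$. Let $\A$ be the set of these $2^h$ matrices. By (c) and Sudakov minoration,
\begin{equation}\label{big}
R(\A^{-1})\ge G(\A^{-1}u_o)\ge c\sqrt h\ge cn^{1/4}\sqrt r .
\end{equation}

\smallskip\emph{Step 3. The forward orbits.}
Fix a unit vector $y$ and put $x=U^\top y$. For $S\subseteq V$ let $x_S$ agree with $x$ on $S$ and vanish elsewhere. Let $k=\lfloor n/(h+1)\rfloor\ge n/(4h)$. Choose $k$ branches successively, each maximizing the sum of $x_v^2$ over its vertices not yet covered, and let $S$ be their union. By (b) we have $\|x_S\|^2\le100$. For any leaf $w$, each of the $k$ choices gained at least $\|x_{[w]\setminus S}\|^2$. Hence
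\[
\|x_{[w]\setminus S}\|^2\le100/k\le400h/n .
\]
Write $A_wy=y+a_w+b_w$, where
\[
a_w=U(P_w-I)x_S,\qquad b_w=U(P_w-I)x_{[w]\setminus S}.
\]

By (a), $\|b_w\|\le40\sqrt{h/n}$, and $b_w$ lies in the span of $\{u_v:v\in[w]\}$. Let $\Pi_w$ be the projection onto this span. By concentration,
\[
\E\max_w\|\Pi_w\gamma\|\le\sqrt{h+1}+\sqrt{2h\ln2}\le3\sqrt h,
\]
so that $G(\{b_w\})\le120h/\sqrt n\le r/2$.

For the $a_w$ consider the pseudometric
\[
d(w,w')=\sum_{v\in S:\;\pi_w(v)\ne\pi_{w'}(v)}x_v^2 .
\]
The vector $(P_w-P_{w'})x_S$ has squared norm at most $4d(w,w')$ and is supported on the subtree $[w]\cup[w']$. By (b), $\|a_w-a_{w'}\|^2\le400\,d(w,w')$. List the leaves $w_1,w_2,\dots$ from left to right. For fixed $v$, the value $\pi_{w_l}(v)$ changes at most three times as $l$ increases. So the numbers $\tau_l=\sum_{i<l}d(w_i,w_{i+1})$ lie in $[0,300]$, and $d(w_l,w_m)\le|\tau_l-\tau_m|$. Comparison with a Brownian motion $(B_\tau)$ by the Sudakov--Fernique inequality gives
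\[
G(\{a_w\})\le20\,\E\max_{\tau\le300}B_\tau=20\sqrt{600/\pi}<280\le r/2 .
\]
Thus $R(\A)\le r$, which with (\ref{big}) proves Theorem \ref{orth}.

For the lower bound in Theorem \ref{dim} (i) take $r=560$, $\mu=1$ and $W=\{u_o\}$. The right hand side of (\ref{rule}) is at most $3r\kappa$, so (\ref{big}) gives $\kappa\ge cn^{1/4}$. For $n<560^2$ it suffices that $\kappa\ge1$, as the identity matrix shows. $\blacksquare$

\subsection{The lower bound for nonlinear maps}

Let $Y$ be a maximal subset of the unit ball of $\R^{n-1}$ with mutual distances at least $1/2$. Comparing volumes gives $|Y|\ge2^{n-1}$. Let $K=\R^{n-1}\times[-1/16,1/16]$. For $z\in Y$ define
\[
f_z(y,t)=\big(y-(\alpha+t\beta)z,\ \alpha+t\big),
\]
where
\[
\alpha=(1-8\|y-z\|)_+,\qquad\beta=\min\{1,(2-8\|y-z\|)_+\}.
\]
Both $\alpha$ and $\beta$ are $8$-Lipschitz in $y$, so the class $\F=\{f_z:z\in Y\}$ has $L(\F,K)\le C$.

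To verify expansion write $(p,\tau)=f_z(y,t)$, and use primes for a second point $(y',t')$. Since $\beta=1$ wherever $\alpha>0$, we have $y=p+\tau\beta z$. Assume without loss of generality that $\beta'\le\beta$. If $\beta'<\beta$, then $\alpha'=0$ and $|\tau'|\le1/16$. So in any case
\[
|\tau\beta-\tau'\beta'|\le|\tau-\tau'|+|\tau'|(\beta-\beta')\le|\tau-\tau'|+\tfrac12\|y-y'\| .
\]
It follows that
\[
\|y-y'\|\le2\|p-p'\|+2|\tau-\tau'|,\qquad|t-t'|\le|\tau-\tau'|+8\|y-y'\| .
\]
Hence each $f_z$ is $\mu$-expanding for a universal $\mu>0$.

The map $f_z$ fixes $(y,t)$ unless $\|y-z\|<1/4$, and for given $y$ this happens for at most one $z\in Y$. So the class takes at most two values at any point, and its increments between two points take at most three values. In particular $R(\F,K)\le L(\F,K)\sqrt{2\ln3}\le C$.

Finally $f_z(z,0)=(0,1)$. With $W=\{(0,1)\}$ we get $Z=Y\times\{0\}$, $D(Z)\le2$ and $\F(z_0)=\{z_0,(0,1)\}$. The right hand side of (\ref{rule}) is thus at most $C\kappa$, while $G(Z)\ge c\sqrt n$ by Sudakov minoration. This completes the proof of Theorem \ref{dim}. $\blacksquare$

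\end{document}
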